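\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Optimal gradient-norm bounds on the generalization\\ of Bayesian deep nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the inputs of each class are Gaussian, the complexity term of a PAC-Bayesian bound can be controlled by the expected squared input-gradient $G$ of the loss, even if the loss is unbounded and non-Lipschitz. We show that the known bounds of this kind lose an unbounded factor. We gain a factor of order $\log(G/L^2)$ when $G$ is large relative to the squared risk $L^2$, and we remove the assumption that the loss is balanced across labels. We then give a closed-form bound in terms of $L$ and $G$ which is optimal for all values of the parameters, up to a factor of $40$ in $G$, and we find the exact asymptotics of the best bound as $G/L^2\to0$. For posteriors that fit $m$ training examples, the resulting rate is $1/\sqrt{m\log m}$ instead of $1/\sqrt m$, and this rate cannot be improved.
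\end{abstract}

\section{Introduction}

Deep nets are usually trained with the negative log-likelihood (NLL) loss. This loss is unbounded, and its worst-case Lipschitz constant can be far larger than its typical gradient. It is therefore natural to seek generalization bounds that involve only averages over the data. \citet{Adi20} proposed such a bound for multi-class classification with Gaussian classes. Their main theorem controls the PAC-Bayesian complexity term by an integral of exponentially weighted input-gradient norms, multiplied by $2$. The statement overlooks the randomness of the labels. \citet{Gat22} repaired it by requiring the loss to be balanced across labels, and lowered the factor to $1/2$.

We ask how small a bound of this kind can be. Our main result, Theorem~\ref{thm:main}, needs no balance and has two parts. The first keeps the integral and replaces the factor $1/2$ by one that is never larger and decays like $1/\log\rho$, where $\rho$ is the ratio of the squared gradient-norm to the squared risk. The second removes the integral. It depends only on the risk and the expected squared gradient-norm of each class. It also improves on the natural combination of the Bennett and Poincar\'e inequalities, by logarithmic factors at both extremes $\rho\to\infty$ and $\rho\to0$.

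These gains are the best possible. For every sample size, prior, inverse temperature $\lambda$, and choice of class risks and gradient-norms, the second bound is reached by a loss whose squared gradient-norms are at most $40$ times larger (Theorem~\ref{thm:lower}). For $\rho\to0$, the regime of vanishing gradients, we determine the best bound with its exact constants, uniformly in $\lambda$ (Theorem~\ref{thm:flat}). The regime $\rho\to\infty$ arises when the risk becomes small. There we obtain a generalization gap of order $\sqrt{\kappa/\log(1/\kappa)}$, where $\kappa$ is essentially the KL-divergence per example, and a learning problem that matches it (Corollary~\ref{cor:post} and Theorem~\ref{thm:gap}).

\section{Related work}

PAC-Bayesian bounds for unbounded losses were developed under sub-Gaussian and sub-gamma conditions by \citet{Alquier16} and \citet{Germain16}. For non-negative losses a second moment suffices \citep{Maurer03,Rivasplata20}. These results take a tail or moment bound as given. Our concern is which such bounds follow from the gradient-norm.

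The bounds of \citet{Adi20} and \citet{Gat22} are the closest to ours. Both combine Herbst's argument with the log-Sobolev inequality, and we use this argument too. \citet{Haddouche25} control the second moment of the loss by Poincar\'e inequalities for the posterior and the data, so that gradients are averaged over the posterior. Their hypotheses differ from ours. With non-vanishing gradients their rate is $1/\sqrt m$. \citet{Casado24} obtain a posterior-averaged bound by assuming that the lower tail of the loss is sub-Gaussian, with variance factor proportional to the expected squared gradient-norm. Theorem~\ref{thm:flat} identifies the range in which Gaussian data guarantee this property, and shows that it can fail outside that range.

Exponential moments under a log-Sobolev inequality are classically bounded by exponential moments of the squared gradient \citep{Bobkov99,Barki23}. We assume only a second moment of the gradient, and use the non-negativity of the loss in place of the missing integrability.

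Several of our tools are known. Passing from a log-Sobolev inequality to a Nash-type inequality by Jensen's inequality is standard \citep{Bakry95,Falik07}, as is the logarithmic gain on small sets \citep{Bobkov99}. Refinements of Bennett's inequality by higher moments appear in \citet{Light20}. Our extremal examples are the torsion functions of half-spaces, which are extremal in the Gaussian Saint-Venant inequality \citep{Livshyts21}. Our contribution is the resulting bounds on the complexity term and the proof that they are optimal.

\section{Background}

Let $(x,y)\sim D$ with $x\in\R^d$ and $y\in\{1,\dots,k\}$. Label $y$ has probability $\pi_y>0$, and $\E_y$ denotes expectation over $x$ given $y$. For a measurable loss $\ell(w,x,y)\ge0$, let $L_D(w)$ be its mean under $D$ and $L_S(w)$ its mean over a training set $S\sim D^m$.

\begin{theorem}[\citealp{Alquier16}]\label{thm:alq}
Fix a prior $p$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every posterior $q$ satisfies
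\[
\E_{w\sim q}L_D(w)\le \E_{w\sim q}L_S(w)+\frac{C(\lambda,p)+KL(q\|p)+\log(1/\delta)}{\lambda},
\]
where $C(\lambda,p)=\log\E_{w\sim p,\,S\sim D^m}\,e^{\lambda(L_D(w)-L_S(w))}$.
\end{theorem}

We bound the complexity term $C(\lambda,p)$ under the following assumption. Write $\Ent(F)=\E[F\log F]-\E F\log\E F$.

\begin{assumption}\label{as}
For each $y$, the law of $x$ given $y$ has a density, and there is a positive definite matrix $\Sigma_y$ such that every bounded locally Lipschitz $u$ satisfies
\begin{equation}\label{eq:lsi}
\Ent_y(u^2)\le2\,\En_y(u),\qquad \En_y(u)\triangleq\E_y\|\Sigma_y^{1/2}\nabla u\|^2 .
\end{equation}
The loss is locally Lipschitz in $x$, and $L_y(w)\triangleq\E_y\ell(w,x,y)$ and $G_y(w)\triangleq\En_y(\ell(w,\cdot,y))$ are finite.
\end{assumption}

The log-Sobolev inequality \eqref{eq:lsi} holds for a Gaussian with covariance $\Sigma_y$, and for any law with a log-concave density relative to that Gaussian. It implies the Poincar\'e inequality $\Var_y(u)\le\En_y(u)$ \citep{Ledoux99}. By truncation and Fatou's lemma, both inequalities extend to integrable locally Lipschitz functions of finite energy $\En_y$. We often drop $w$ from the notation, and we set
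\[
M_y(\alpha)=\E_y e^{-\alpha\ell},\qquad G_{y,\alpha}=\E_y\big[\|\Sigma_y^{1/2}\nabla_x\ell\|^2e^{-\alpha\ell}\big].
\]
The loss is \emph{balanced} if, for all $w$ and $\alpha$, $M_y(\alpha)$ does not depend on $y$. The earlier bounds have the form
\begin{equation}\label{eq:old}
C(\lambda,p)\le\log\E_{w\sim p}\exp\Big(c\,\lambda\int_0^{\lambda/m}\frac{\sum_y\pi_yG_{y,\alpha}}{\sum_y\pi_yM_y(\alpha)}\,d\alpha\Big).
\end{equation}
\citet[Theorem 2]{Adi20} state this with $c=2$ and the Euclidean gradient-norm. \citet[Lemma 3.3]{Gat22} prove it with $c=1/2$ for balanced losses and Gaussians with diagonal covariance. Some account of the labels is necessary: for a non-constant loss that depends only on $y$, the right side of Eq.~\eqref{eq:old} is zero and the left side is positive.

We use two classical facts. The first is the entropy inequality \citep{Boucheron13}: for $F\ge0$,
\begin{equation}\label{eq:ent}
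\E[Fh]\le\Ent(F)+\E F\,\log\E e^{h}.
\end{equation}
For the second, let $r_2(s)=e^s-1-s$ and $r_3(s)=r_2(s)-s^2/2$. If $f\le1$, $\E f=0$ and $\E f^2\le v$, then for $s\ge0$ \citep{Bennett62}
\begin{equation}\label{eq:bennett}
\E e^{sf}\le B(s,v)\triangleq\frac{ve^{s}+e^{-sv}}{1+v}\le1+v\,r_2(s).
\end{equation}
The centered variable with values $1$ and $-v$ attains $B(s,v)$. Hence $B$ is non-decreasing in $v$.

\section{Sharp PAC-Bayesian bounds for smooth loss functions}

A non-negative loss with a small mean can have a large variance only by concentrating on a small set, and the log-Sobolev inequality charges extra gradient for this. To quantify the effect, let $N(\rho)\ge1$ be the solution of
\[
N(\rho)\log N(\rho)=2\rho,\qquad\text{and let}\qquad V(\rho)=\min\{\rho,\,N(\rho)-1\}.
\]
Both functions are increasing and concave on $[0,\infty)$, and $N(\rho)\sim2\rho/\log\rho$ as $\rho\to\infty$. For $s,\rho>0$ define
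\begin{equation}\label{eq:U}
U(s,\rho)=\min\Big\{B\big(s,V(\rho)\big),\ \ 1+\frac{\rho s^2}{2}+\frac{3\rho}{\log(1+1/\rho)}\,r_3(s)\Big\}.
\end{equation}
This function is non-decreasing in $\rho$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds. Let $\lambda>0$ and $t=\lambda/m$. Let $\Gamma_y(w)$ be the smaller of
\begin{equation}\label{eq:two}
H_y=t\int_0^t\frac{G_{y,\alpha}}{M_y(\alpha)}\cdot\frac{d\alpha}{\max\{2,\ \log N(G_{y,\alpha}/L_y^2)\}}
\qquad\text{and}\qquad
\log U\Big(tL_y,\frac{G_y}{L_y^2}\Big),
\end{equation}
with $\Gamma_y=0$ if $G_y=0$. Then $\log\E_ye^{t(L_y-\ell)}\le\Gamma_y$ for all $w$ and $y$, and
\begin{equation}\label{eq:main}
C(\lambda,p)\le\log\E_{w\sim p}\Big[\Big(\sum_y\pi_y\,e^{t(L_D(w)-L_y(w))+\Gamma_y(w)}\Big)^m\Big].
\end{equation}
If the loss is balanced, then $C(\lambda,p)\le\log\E_{w\sim p}\,e^{m\min_y\Gamma_y(w)}$.
\end{theorem}

Since $\min_y\Gamma_y\le\sum_y\pi_yH_y$, the last statement implies Eq.~\eqref{eq:old} with $c=1/2$. The factor $1/2$ is lowered to $1/\log N(G_{y,\alpha}/L_y^2)$ wherever $G_{y,\alpha}>e^2L_y^2$.

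The proof uses two consequences of Eq.~\eqref{eq:lsi}. We fix a class and omit its index.

\begin{lemma}\label{lem:lsi}
Let $u$ and $f$ be locally Lipschitz functions of finite energy.
\begin{enumerate}
\item[(i)] If $u\ge0$ and $0<\E u\le a$, then $\E u^2\le a^2N(\En(u)/a^2)$.
\item[(ii)] If $f\le1$, $\E f=0$, $\En(f)\le\rho$ and $\E e^h\le2$, then $\E[f_+^2h]\le3\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q=\E u^2$. Jensen's inequality under the probability density $u^2/Q$ gives
\[
\frac{\Ent(u^2)}{Q}=-2\,\E\Big[\frac{u^2}{Q}\log\frac{\sqrt Q}{u}\Big]\ge-2\log\frac{\E u}{\sqrt Q}\ge\log\frac{Q}{a^2}.
\]
By Eq.~\eqref{eq:lsi}, $(Q/a^2)\log(Q/a^2)\le2\En(u)/a^2$, and the claim follows from the definition of $N$.

(ii) Apply Eq.~\eqref{eq:ent} to $F=f_+^2$. We have $\Ent(F)\le2\En(f_+)\le2\rho$ and $\E F\le\Var f\le\rho$. Thus $\E[Fh]\le(2+\log2)\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
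We first reduce the problem to a single class. We then prove the two bounds in Eq.~\eqref{eq:two} in turn.

\emph{Step 1: conditioning on the label.} Let $\Lambda_y=\log\E_ye^{t(L_y-\ell)}$. Since the examples are i.i.d.,
\begin{equation}\label{eq:exact}
C(\lambda,p)=\log\E_{w\sim p}\Big[\Big(\sum_y\pi_y\,e^{t(L_D-L_y)+\Lambda_y}\Big)^m\Big].
\end{equation}
For a balanced loss, $L_y=-M_y'(0^+)$ and $\Lambda_y$ do not depend on $y$, so the inner sum equals $e^{\Lambda_y}$ for each $y$. It therefore suffices to prove $\Lambda_y\le\Gamma_y$. If $G_y=0$, the loss is almost surely constant on the class and $\Lambda_y=0$. Otherwise $G_y>0$, which forces $L_y>0$. We now omit the index $y$.

\emph{Step 2: the bound $\Lambda\le H$.} The function $K(\alpha)=\alpha^{-1}\log M(\alpha)$ satisfies $K(0^+)=-L$ and $K'(\alpha)=\Ent(e^{-\alpha\ell})/(\alpha^2M(\alpha))$. This gives Herbst's identity
\begin{equation}\label{eq:herbst}
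\Lambda=t\int_0^t\frac{\Ent(e^{-\alpha\ell})}{\alpha^2M(\alpha)}\,d\alpha .
\end{equation}
Put $z=e^{-\alpha\ell/2}\in(0,1]$, so that $\En(z)=\alpha^2G_\alpha/4$. Eq.~\eqref{eq:lsi} gives $\Ent(z^2)\le\alpha^2G_\alpha/2$.

For a second estimate we use $1-z$ in place of $z$. On $(0,1]$,
\[
z^2\log z^2-z^2+1\le2(1-z)^2 .
\]
Indeed, the right side minus the left side vanishes at $z=1$ and has derivative $-4(1-z+z\log z)\le0$. Together with $-M\log M\le1-M$, this yields $\Ent(z^2)\le2\E(1-z)^2$. The function $1-z$ is non-negative and has mean at most $a=\alpha L/2$. Moreover $\En(1-z)/a^2=G_\alpha/L^2$. Lemma~\ref{lem:lsi}(i) gives
\[
\Ent(z^2)\le\frac{\alpha^2L^2}{2}\,N\Big(\frac{G_\alpha}{L^2}\Big)=\frac{\alpha^2G_\alpha}{\log N(G_\alpha/L^2)} .
\]
Inserting the smaller of the two estimates in Eq.~\eqref{eq:herbst} proves $\Lambda\le H$.

\emph{Step 3: the bound $\Lambda\le\log U$.} Put $f=1-\ell/L$, $s=tL$ and $\rho=G/L^2$. Then $f\le1$, $\E f=0$, $\En(f)=\rho$ and $e^\Lambda=\E e^{sf}$. The Poincar\'e inequality gives $\E f^2\le\rho$. Lemma~\ref{lem:lsi}(i), applied to $\ell/L$, gives $\E f^2\le N(\rho)-1$. Hence $\E e^{sf}\le B(s,V(\rho))$ by Eq.~\eqref{eq:bennett}.

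Next let $a=\log(1+1/\rho)$. Eq.~\eqref{eq:bennett} shows that $\E e^{af}\le1+\rho(e^a-1)=2$. Lemma~\ref{lem:lsi}(ii) with $h=af$ then gives $\E f_+^3\le3\rho/a$. The function $r_3$ is non-positive on $(-\infty,0]$, and its power series shows that $r_3(sf)\le f^3r_3(s)$ when $0\le f\le1$. Therefore
\[
\E e^{sf}=1+\frac{s^2}{2}\E f^2+\E r_3(sf)\le1+\frac{\rho s^2}{2}+\frac{3\rho}{a}\,r_3(s).\qedhere
\]
\end{proof}

\subsection{On-average bounded models}

Suppose the risk is at most $b$ and the expected squared gradient-norm is at most $g$. For balanced losses and $\lambda\le m$, \citet[Theorem 3.5]{Gat22} obtain $C(\lambda,p)\le e^b\lambda^2g/(2m)$. Theorem~\ref{thm:main} gives the following bound for all $\lambda$.

\begin{corollary}\label{cor:avg}
Under Assumption~\ref{as}, let $b,g>0$ and suppose $L_y(w)\le b$, $G_y(w)\le g$ and $|L_y(w)-L_{y'}(w)|\le\omega$ for all $w,y,y'$. Then, with $s=\lambda b/m$,
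\[
C(\lambda,p)\le\frac{\lambda^2\omega^2}{8m}+m\log U\Big(s,\frac g{b^2}\Big)
\le\frac{\lambda^2\omega^2}{8m}+\frac{\lambda^2g}{2m}\Big(1+\frac{2r_3(s)}{s^2}\min\Big\{1,\frac{3}{\log(1+b^2/g)}\Big\}\Big).
\]
For a balanced loss we may take $\omega=0$, and it is enough to assume $\sum_y\pi_yG_y(w)\le g$.
\end{corollary}

\begin{proof}
The loss $\ell+b-L_y$ is non-negative, has class risks $b$, and has the same $\Lambda_y$ and $G_y$ as $\ell$. Theorem~\ref{thm:main} and the monotonicity of $U$ give $\Lambda_y\le\log U(s,g/b^2)$. Hoeffding's lemma gives $\sum_y\pi_ye^{t(L_D-L_y)}\le e^{t^2\omega^2/8}$. The first inequality now follows from Eq.~\eqref{eq:exact}. The second follows from $\log U\le U-1$ and Eqs.~\eqref{eq:bennett} and \eqref{eq:U}. In the balanced case all $\Lambda_y$ are equal, so we may use the class with the smallest $G_y$.
\end{proof}

The factor in parentheses replaces $e^b$. It is at most $2r_2(s)/s^2<e^s$, so it is smaller than $e^b$ for every $\lambda\le m$. For fixed $b$ it tends to $1$ as $\lambda/m\to0$. It also tends to $1$ as $g\to0$, even at $\lambda=m$, which the Bennett and Poincar\'e inequalities alone do not give.

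\subsection{Deep models}

For deep nets it is important to average over the posterior, because $C(\lambda,p)$ may be infinite (Proposition~\ref{prop:deep}). Given a posterior $q$, write
\[
\hat L=\E_qL_S,\qquad\Delta=\E_q[L_D-L_S],\qquad\bar R=\E_q\sum_y\pi_yL_y^2,\qquad\bar G=\E_q\sum_y\pi_yG_y .
\]

\begin{corollary}\label{cor:post}
Under Assumption~\ref{as}, fix a prior $p$ and $\eta,\delta\in(0,1)$, and let
\[
\kappa=\frac{KL(q\|p)+\log(1/(\eta\delta))}{(1-\eta)m}.
\]
With probability at least $1-\delta$, every $q$ with $\bar R,\bar G\in(0,\infty)$ satisfies
\begin{equation}\label{eq:post}
\Delta\le\sqrt{2\kappa\bar R\,\big(1+V(\bar G/\bar R)\big)}\le2\sqrt{\frac{\kappa\,\bar G}{\log N(\bar G/\bar R)}} .
\end{equation}
If moreover $\max_yL_y(w)\le b$ for $q$-almost every $w$, then for all $A>1$,
\begin{equation}\label{eq:rate}
\Delta\le\max\Big\{2\sqrt{\frac{\kappa\bar G}{\log A}},\ \ \sqrt{2Ab\kappa\hat L}+2Ab\kappa\Big\}.
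\end{equation}
\end{corollary}

\begin{proof}
Let $Q(w)=\E_D\ell^2$. The variance bound in Step 3 reads $\E_y\ell^2\le L_y^2(1+V(G_y/L_y^2))$. Apply Jensen's inequality to the concave function $V$, under the probability measure $\pi_yL_y(w)^2q(dw)/\bar R$ on pairs $(w,y)$. This gives $\E_qQ\le\bar R(1+V(\bar G/\bar R))$.

We now use a standard conversion of a tail bound into a PAC-Bayesian bound \citep[cf.][]{Maurer03,Casado24}. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\E_De^{t(L_D-\ell)}\le e^{t^2Q/2}$ for all $t>0$. Let $\xi_w=m(L_D-L_S)_+^2/(2Q)$, with $\xi_w=0$ if $Q(w)=0$. Chernoff's bound gives $\PP(\xi_w>u)\le e^{-u}$, and integrating gives $\E_Se^{(1-\eta)\xi_w}\le1/\eta$. By Markov's inequality, $\E_pe^{(1-\eta)\xi_w}\le1/(\eta\delta)$ with probability at least $1-\delta$. On this event, Eq.~\eqref{eq:ent} with $F=dq/dp$ gives $\E_q\xi_w\le m\kappa$. By the Cauchy--Schwarz inequality,
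\[
\Delta\le\E_q\sqrt{2Q\xi_w/m}\le\sqrt{2\kappa\,\E_qQ}.
\]
Since $1+V(\rho)\le N(\rho)=2\rho/\log N(\rho)$, Eq.~\eqref{eq:post} follows.

If $N(\bar G/\bar R)\ge A$, Eq.~\eqref{eq:post} gives the first term in Eq.~\eqref{eq:rate}. Otherwise $\Delta\le\sqrt{2A\kappa\bar R}$, where $\bar R\le b(\hat L+\Delta)$. Solving this quadratic inequality gives the second term.
\end{proof}

Using only the Poincar\'e inequality, in the manner of \citet{Haddouche25}, would give $\Delta\le\sqrt{2\kappa(\bar R+\bar G)}$. The first bound in Eq.~\eqref{eq:post} is never larger, and it has a better rate when the posterior fits the data. Suppose $b$ and $\bar G$ stay bounded and $\hat L\le\kappa^c$ for a fixed $c\in(0,1/2]$. Taking $A=\kappa^{-c/2}$ makes the second term in Eq.~\eqref{eq:rate} of order $\kappa^{1/2+c/4}$, so
\begin{equation}\label{eq:log}
\Delta\le O\Big(\sqrt{\kappa/\log(1/\kappa)}\Big)\qquad\text{as }\kappa\to0 .
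\end{equation}
For bounded KL-divergence and fixed $\eta,\delta$, this is the rate $1/\sqrt{m\log m}$.

\section{Tightness}

In this section each class is Gaussian with covariance $\Sigma_y$. We first describe the extremal losses. We use them to match the bound on the complexity term and to locate its sub-Gaussian range. We end with lower bounds on the generalization gap itself.

\subsection{Extremal losses}

Functions on $\R$ or $\R^d$ are now integrated against the standard Gaussian measure, and $\En(u)=\E\|\nabla u\|^2$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $\epsilon\in(0,1)$ let $z_\epsilon=\bar\Phi^{-1}(\epsilon)$ and $I(\epsilon)=\varphi(z_\epsilon)$, and define
\[
T(\epsilon)=\int_{z_\epsilon}^\infty\frac{\bar\Phi^2}{\varphi}=\int_0^\epsilon\frac{\beta^2}{I(\beta)^2}\,d\beta,
\qquad
X_\epsilon(z)=\frac1{T(\epsilon)}\int_{z_\epsilon}^{\max(z,z_\epsilon)}\frac{\bar\Phi}{\varphi}.
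\]
Parts (i) and (ii) below form the Gaussian Saint-Venant inequality \citep[cf.][Proposition 5.6]{Livshyts21}.

\begin{lemma}\label{lem:T}
\begin{enumerate}
\item[(i)] $X_\epsilon$ is non-negative and Lipschitz, with $\PP(X_\epsilon>0)=\epsilon$, $\E X_\epsilon=1$ and $\En(X_\epsilon)=1/T(\epsilon)$.
\item[(ii)] If $u\ge0$ is bounded and locally Lipschitz on $\R^d$ and $\PP(u>0)=\epsilon$, then $(\E u)^2\le T(\epsilon)\En(u)$.
\item[(iii)] For $\epsilon\in(0,1)$, $1/T(\epsilon)\le(2/\epsilon)\log(e/\epsilon)$. For $0<\theta\le e^{-2}$, $1/T(1-\theta)\le5\theta\log(1/\theta)$. As $\theta\to0$, $1/T(1-\theta)\sim2\theta\log(1/\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The ratio $\bar\Phi/\varphi$ is bounded on $[z_\epsilon,\infty)$, so $X_\epsilon$ is Lipschitz. Fubini's theorem gives $\E X_\epsilon=\int X_\epsilon'\bar\Phi=1$. The other claims follow from the definitions.

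(ii) We may assume $\En(u)<\infty$. Let $u^*$ be the non-decreasing function on $\R$ with the same distribution as $u$. The Gaussian rearrangement inequality \citep{Ehrhard84,Carlen01} states that $u^*$ is locally absolutely continuous and $\En(u^*)\le\En(u)$. Since $u^*$ vanishes up to $z_\epsilon$, the Cauchy--Schwarz inequality gives $\E u=\int_{z_\epsilon}^\infty(u^*)'\bar\Phi\le\sqrt{\En(u)T(\epsilon)}$.

(iii) For a standard normal $Z$, let $\mu=I(\beta)/\beta=\E[Z\mid Z>z_\beta]$. By Jensen's inequality, $e^{\mu^2}\le\E[e^{\mu Z}\mid Z>z_\beta]\le e^{\mu^2/2}/\beta$. Hence $I(\beta)^2\le2\beta^2\log(1/\beta)$. By the Cauchy--Schwarz inequality,
\[
T(\epsilon)\ge\int_0^\epsilon\frac{d\beta}{2\log(1/\beta)}\ge\frac{\epsilon^2}{2\int_0^\epsilon\log(1/\beta)\,d\beta}=\frac{\epsilon}{2\log(e/\epsilon)}.
\]
The symmetry $I(\beta)=I(1-\beta)$ gives
\[
T(1-\theta)=\int_\theta^1\frac{(1-\beta)^2}{I(\beta)^2}\,d\beta\ge\frac{\int_\theta^1(1/\beta-1)^2d\beta}{2\log(1/\theta)}=\frac{1-\theta^2-2\theta\log(1/\theta)}{2\theta\log(1/\theta)}.
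\]
For $\theta\le e^{-2}$ the last numerator is at least $1-e^{-4}-4e^{-2}>2/5$. The asymptotic formula follows from the first integral in this display, l'H\^opital's rule, and the standard estimate $I(\theta)^2\sim2\theta^2\log(1/\theta)$.
\end{proof}

\subsection{The complexity term}

\begin{theorem}\label{thm:lower}
Fix label probabilities, Gaussian classes, a prior $p$, a sample size $m$ and $\lambda>0$, and let $t=\lambda/m$. Prescribe positive measurable functions $L_y(w)$ and $g_y(w)$. There is a non-negative loss, Lipschitz in $x$, with class risks $L_y(w)$ and with $G_y(w)\le40g_y(w)$, for which
\[
C(\lambda,p)\ge\log\E_{w\sim p}\Big[\Big(\sum_y\pi_y\,e^{t(L_D-L_y)}\,U\big(tL_y,\,g_y/L_y^2\big)\Big)^m\Big].
\]
\end{theorem}

Thus any valid bound that uses only the class risks and upper bounds on the $G_y$ is at least as large as our closed-form bound with those upper bounds divided by $40$.

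\begin{proof}
Given $s,\rho>0$, we construct a Lipschitz function $X\ge0$ on $\R$ with
\begin{equation}\label{eq:goal}
\E X=1,\qquad\En(X)\le40\rho,\qquad\E e^{s(1-X)}\ge U(s,\rho).
\end{equation}
This suffices. Take $s=tL_y$ and $\rho=g_y/L_y^2$, and let $\ell(w,x,y)=L_yX(z)$, where $z$ is the first coordinate of $\Sigma_y^{-1/2}(x-\E_yx)$. The theorem then follows from Eq.~\eqref{eq:exact}.

Suppose $\rho\ge1/16$. Let $N=N(\rho)$ and $X=X_{1/N}$. Since $N-1\le N\log N=2\rho$, Lemma~\ref{lem:T} gives
\[
\En(X)\le2N\log(eN)\le2+8\rho\le40\rho .
\]
The function $X$ vanishes with probability $1-1/N$ and has conditional mean $N$ otherwise. Jensen's inequality on $\{X>0\}$ gives $\E e^{s(1-X)}\ge B(s,N-1)\ge U(s,\rho)$.

Suppose $\rho<1/16$. Let $a=\log(1+1/\rho)$ and $\theta=6\rho/a$, so that $\theta\le3/(8\log17)<e^{-2}$. Eq.~\eqref{eq:U} shows that
\[
U(s,\rho)\le1+\max\{\rho s^2,\ \theta r_3(s)\}.
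\]
If the first term is the larger, take $X(z)=1-\sqrt{5\rho}\sin z$. It is non-negative, with mean $1$ and energy at most $5\rho$. By symmetry and $\E\sin^2Z=(1-e^{-2})/2>2/5$,
\[
\E e^{s(1-X)}=\E\cosh\big(s\sqrt{5\rho}\sin Z\big)\ge1+\rho s^2 .
\]
Otherwise take $X=X_{1-\theta}$. We have $\log(1/\theta)=\log(1/\rho)+\log(a/6)\le7a/6$, so Lemma~\ref{lem:T} gives $\En(X)\le35\rho$. Since $r_2\ge0$ and $\PP(X=0)=\theta$,
\[
\E e^{s(1-X)}=1+\E r_2\big(s(1-X)\big)\ge1+\theta r_3(s).\qedhere
\]
\end{proof}

\subsection{Sub-Gaussian and sub-gamma behavior}

For small gradient-norms we can identify the constants exactly. Let $\Psi(s,\rho)$ be the supremum of $\E e^{sf}$ over all $d$ and all locally Lipschitz $f\le1$ on $\R^d$ with $\E f=0$ and $\En(f)\le\rho$. The substitution $f=1-\ell/L_y$ shows that $\log\Psi(tL_y,G_y/L_y^2)$ is the best replacement for $\log U$ in Theorem~\ref{thm:main} when the classes are Gaussian.

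\begin{theorem}\label{thm:flat}
As $\rho\to0$, uniformly over $s>0$,
\[
\Psi(s,\rho)-1=(1+o(1))\,\frac\rho2\,\max\Big\{s^2,\ \frac{r_3(s)}{\log(1/\rho)}\Big\}.
\]
\end{theorem}

\begin{proof}
Write $n=\log(1/\rho)$ and $W=\frac\rho2\max\{s^2,r_3(s)/n\}$. All error terms below are uniform in $s$, $d$ and $f$.

\emph{Lower bound.} Let $f$ be $\sqrt\rho\,z$ clipped to $[-1,1]$. It is symmetric, has energy at most $\rho$, and satisfies $\E f^2\sim\rho$. Hence $\Psi-1\ge(1-o(1))\rho s^2/2$. Next choose $\theta$ with $T(1-\theta)=1/\rho$. Lemma~\ref{lem:T}(iii) gives $\theta\sim\rho/(2n)$, and $f=1-X_{1-\theta}$ gives $\Psi-1\ge\theta r_3(s)$.

\emph{Upper bound.} If $s\le\frac12\log n$, then $r_3(s)\le s^2e^s\le s^2\sqrt n$, and Theorem~\ref{thm:main} gives $\Psi-1\le(1+o(1))\rho s^2/2$. So assume $s>\frac12\log n$. Then $s\to\infty$, and $\rho e^s/(2n)\le(1+o(1))W$.

Fix $\tau\in(0,1)$ and put $a=\rho^{1/4}$, which is less than $\tau$ for small $\rho$. Given an admissible $f$, let $\rho_1$ and $\rho_2$ be the contributions of $\{f\le a\}$ and $\{f>a\}$ to $\En(f)$, so that $\rho_1+\rho_2\le\rho$. Since $\E f^2\le\rho$,
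\begin{equation}\label{eq:cheb}
\PP(f>a)\le\rho^{1/2},\qquad\E(f-a)_+\le\rho^{3/4}.
\end{equation}
We split $\E e^{sf}-1=\E r_2(sf)$ over three regions. In the first two we use $r_2(u)\le\frac12u^2e^{u_+}$.

\emph{The region $f\le a$.} The Poincar\'e inequality and Eq.~\eqref{eq:cheb} give $\E\min(f,a)^2\le\rho_1+\rho^{3/2}$. The contribution is thus at most $\frac12s^2e^{as}(\rho_1+\rho^{3/2})$. If $s\le n$, then $as\to0$ and this is $\rho_1s^2/2+o(W)$. If $s>n$, it is at most $(\rho e^s/n)\,s^3e^{-(1-a)s}=o(W)$.

\emph{The region $a<f<\tau$.} By Eq.~\eqref{eq:cheb}, the function $h=\frac n2\mathbf 1\{f>a\}$ satisfies $\E e^h\le2$. Lemma~\ref{lem:lsi}(ii) gives $\E[f^2\mathbf 1\{f>a\}]\le6\rho/n$. The contribution is at most $3s^2e^{\tau s}\rho/n=o(W)$.

\emph{The region $f\ge\tau$.} The contribution is at most $\theta e^s$, where $\theta=\PP(f\ge\tau)\le\rho/\tau^2$. Assume $\theta>0$. The function $u=(\tau-\max(f,a))_+$ vanishes exactly on this region and has energy at most $\rho_2$. By Eq.~\eqref{eq:cheb}, $\E u\ge\tau-a-\rho^{3/4}$. Lemma~\ref{lem:T} yields
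\[
(\tau-o(1))^2\le\rho_2\,T(1-\theta)=(1+o(1))\frac{\rho_2}{2\theta\log(1/\theta)} .
\]
Since $\log(1/\theta)\ge n-2\log(1/\tau)$, we get $\theta\le(1+o(1))\rho_2/(2\tau^2n)$.

Adding the three contributions and using $\rho_1+\rho_2\le\rho$,
\[
\E e^{sf}-1\le\rho_1\frac{s^2}{2}+\rho_2\frac{e^s}{2\tau^2n}+o(W)\le(\tau^{-2}+o(1))\,W .
\]
Letting $\tau\to1$ completes the proof.
\end{proof}

Consequently, as $\rho=G_y/L_y^2\to0$, the sub-Gaussian bound $\Lambda_y\le(1+o(1))t^2G_y/2$ holds for all $t\le L_y^{-1}\log\log(1/\rho)$. At any fixed larger multiple of this threshold, some losses violate it by an unbounded factor. In particular, for Gaussian data no single constant makes Assumption 2 of \citet{Casado24} valid for all losses.

\citet{Adi20} report numerical evidence that $C(\lambda,p)$ is sub-gamma for deep nets, and hence finite for small $\lambda$. For Gaussian priors this is false, because of the far tail of the prior.

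\begin{proposition}\label{prop:deep}
Consider a fully connected ReLU net without biases, with $J\ge3$ weight matrices, $k\ge2$ classes and the NLL loss. For every non-degenerate Gaussian prior, every $m$ and every $\lambda>0$, we have $C(\lambda,p)=\infty$.
\end{proposition}

\begin{proof}
Let $F_w(x)$ be the vector of logits and let $\ell_0=\max_jF_w(x)_j-F_w(x)_y$, so that $0\le\ell-\ell_0\le\log k$. Let $\Delta_S(w)$ be the risk of $\ell_0$ minus its empirical risk. This function is continuous and positively homogeneous of degree $J$ in $w$.

Choose $w_0$ so that each matrix has $(1,1)$ entry $1$ and all other entries $0$. Then $\ell_0(w_0,x,1)=0$, and for $y\ne1$, $\ell_0(w_0,x,y)$ is the positive part of the first coordinate of $x$. If all labels in $S$ equal $1$, then $\Delta_S(w_0)>0$. Hence $L_D(w)-L_S(w)\ge c_S\|w\|^J-\log k$ on an open cone, for some $c_S>0$. As $J\ge3$, this gives $\E_pe^{\lambda(L_D-L_S)}=\infty$. Such training sets have probability $\pi_1^m>0$.
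\end{proof}

For these nets $L_y$ and $G_y$ grow at most polynomially in $\|w\|$. Corollary~\ref{cor:post} is therefore finite at every depth when the prior and posterior are non-degenerate Gaussians.

\subsection{The generalization gap}

We now take $x\sim\mathcal N(0,I_d)$ in every class, and the uniform prior on $w\in\{1,\dots,d\}$. A point-mass posterior has $KL(q\|p)=\log d$.

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item[(i)] Let $g>0$, $2\le d\le e^m$ and $\kappa_0=(\log d)/m$. There is a non-negative loss with $G_y(w)=g$ and $L_y(w)\le\sqrt{g\,T(1-1/e)}$ for all $w,y$, such that with probability at least $1-1/e$ some $w$ has
\[
L_S(w)=0\qquad\text{and}\qquad L_D(w)\ge\frac12\sqrt{\frac{g\kappa_0}{\log(2e/\kappa_0)}} .
\]
Hence the rate in Eq.~\eqref{eq:log} is optimal.
\item[(ii)] The constant $2$ in the last expression of Eq.~\eqref{eq:post} cannot be replaced by a smaller absolute constant.
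\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\epsilon=1-e^{-\kappa_0}\in[\kappa_0/2,\,1-1/e]$, and let $\ell(w,x,y)=\sqrt{gT(\epsilon)}\,X_\epsilon(x_w)$, where $x_w$ is the $w$-th coordinate of $x$. By Lemma~\ref{lem:T}, $G_y=g$, and $L_y=\sqrt{gT(\epsilon)}$ satisfies both stated bounds. The $d$ events $\{L_S(w)=0\}$ are independent, and each has probability $(1-\epsilon)^m=1/d$. At least one occurs with probability at least $1-1/e$.

(ii) Fix a smooth $\chi\ge0$ supported in $[0,1]$ with $\int\chi^2=\sqrt{2\pi}$, and let $u_n(z)=e^{z^2/4}\chi(z-n)$. Direct integration gives
\[
\E u_n^2=1,\qquad\En(u_n)=n^2/4+O(n),\qquad\E u_n=e^{-n^2/4+O(n)} .
\]
Put $Y_n=u_n/\E u_n$ and $\rho_n=\En(Y_n)$. Then $\rho_n\sim(n^2/4)\E Y_n^2$ and $\log\rho_n\sim n^2/2$, so
\begin{equation}\label{eq:sharp}
\Var Y_n\sim2\rho_n/\log\rho_n\sim N(\rho_n).
\end{equation}
Take $\ell(w,x,y)=Y_n(x_w)$, for which $\bar R=1$ and $\bar G=\rho_n$, and take $\delta=1/2$. If Eq.~\eqref{eq:post} held with $c<2$ in place of $2$, then with probability at least $1/2$,
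\[
\sqrt m\,\max_w\big(L_D(w)-L_S(w)\big)\le\frac c2\sqrt{\frac{2N(\rho_n)\,(\log d+\log(2/\eta))}{1-\eta}} .
\]
As $m\to\infty$, the left side converges in law to $\sqrt{\Var Y_n}$ times the maximum of $d$ independent standard normals. This maximum divided by $\sqrt{2\log d}$ tends to $1$ in probability as $d\to\infty$. Choosing $\eta$ small, then $n$ and $d$ large, and then $m$ large contradicts Eq.~\eqref{eq:sharp}.
\end{proof}

The losses $Y_n$ also show that the logarithmic gain in Theorem~\ref{thm:main} has the correct constant. For large $n$ and $t\to0$ we have $\Lambda_y\sim t^2\Var(Y_n)/2$, while both expressions in Eq.~\eqref{eq:two} are asymptotic to $t^2N(\rho_n)/2$. By Eq.~\eqref{eq:sharp}, the ratio tends to $1$ as $n\to\infty$.

\section{Discussion and Future Work}

We have determined how much the class risks and the expected input-gradient norms say about the PAC-Bayesian complexity term for Gaussian classes. The upper bounds hold whenever each class satisfies a log-Sobolev inequality, and they treat the labels exactly. The closed-form bound is optimal up to a constant factor in the gradient-norm, and the exact constants are identified as $\rho\to0$, and as $\rho\to\infty$ in the small-$t$ limit. We have not optimized the factor $40$ that covers the remaining range. As in the earlier gradient-norm bounds, $L_y$ and $G_y$ are population quantities. Finding conditions under which they can be replaced by training averages without losing the logarithmic gain is left for future work.

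\end{document}
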